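\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Z}{\mathbf Z}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\ad}{\operatorname{ad}}
\newcommand{\Gap}{\operatorname{Gap}}
\newcommand{\id}{\mathrm{id}}

\title{Regularization of neural SDEs by a single common noise: uniqueness and convergence of optimal parameters for every sample distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider neural SDEs in which all samples share one control and one scalar additive Brownian motion, and whose weights are penalized by their distance to a frozen i.i.d.\ Gaussian initialization. For layers made of finitely many Fourier features we prove that, for almost every initialization, the lifted value function is $C^{1,1}$ and the optimal parameters are unique. This holds simultaneously for all sample distributions, all smooth Lipschitz losses, all time horizons and all positive regularization strengths. No convexity or monotonicity is assumed, and the result fails if either the common noise or the initialization is removed. The control acts along commutators of the noise with the initial weights, so that the problem is critical. We treat it by a reflection of the Wiener space, followed by an approximate Bismut formula. As consequences we obtain a global Polyak--\L ojasiewicz inequality and the sharp rates $N^{-1/2}$ for the optimal parameters and $N^{-1}$ for the excess risk, where $N$ is the sample size.
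\end{abstract}

\section{Introduction}

A trained network is useful only if the outcome of the training reflects the distribution of the data rather than the particular samples. For networks of infinite depth, training is an optimal control problem \cite{EHL}, and the question becomes whether the optimal control of an $N$-particle system converges as $N\to\infty$. Liao, M\'esz\'aros, Mou and Zhou \cite{LMMZ} studied it for particles that share both the control and an additive Brownian motion. They obtained a Lipschitz optimal feedback on the Wasserstein space, hence a rate, when the horizon is short or the problem is convex in the state. Some such restriction looks unavoidable, since the limit problem is infinite dimensional and a scalar noise diffuses in only one of its directions. We show that for a natural class of networks no restriction is needed, once the random initialization of the weights is taken into account.

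The neural SDEs we study are
\begin{align}\label{sde}
\left\{\begin{aligned}
&dX^i_t=\sum_{k=1}^mg_k(X^i_t)\big(\theta^k_t\,dt+\circ\,d\eta^k_t\big)+\sigma\,dW_t,\\
&X^i_0=x_i\in\R^d,\quad i=1,\dots,N.
\end{aligned}\right.
\end{align}
The vector fields $g_k$ are the features of a layer, $\sigma\in\R^d$ is a constant vector and $W$ is a real Brownian motion. The path $\eta$ is a \emph{fixed} sample of an $m$-dimensional Brownian motion, known in full before training. The trainable parameters $\theta$ are adapted to $W$, as in \cite{LMMZ}, and are penalized by $\frac\lambda2\int_0^T|\theta_t|^2dt$. Thus the weights are $\dot\eta+\theta$. It is noted in \cite{LMMZ} that the regularizer may be centered at a deterministic reference process; here that process is $\dot\eta$.

To see where \eqref{sde} comes from, consider the residual network with step $h$
\[
x(n+1)=x(n)+\sum_{k=1}^mg_k(x(n))\big(\sqrt h\,\xi^k_n+h\,\theta^k_n\big)+\sigma\sqrt h\,\zeta_n .
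\]
The initial weights $\xi_n$ are drawn once, the noise $\zeta_n$ is drawn at each pass, and all are independent standard Gaussians. The factor $\sqrt h$ is the one for which i.i.d.\ weights have a nontrivial deep limit \cite{MFBV}. Our main example is a finite family of Fourier features, as in \cite{Kammonen}. For these the It\^o and Stratonovich forms of \eqref{sde} agree.

Qualitative large sample limits for controlled systems of this kind are proved in \cite{BCL}. Without convexity, regularity is usually available only for generic distributions. Cardaliaguet and Souganidis \cite{CS} prove it on an open dense set in mean field control. For entropic neural ODEs, Daudin and Delarue \cite{DD} obtain uniqueness and a local Polyak--\L ojasiewicz inequality on an open dense set. Gassiat and Suciu \cite{GS} study \eqref{sde} with $\sigma=0$ and no regularizer. They show that Brownian initialization removes saddle points, and prove convergence of the gradient flow when the $g_k$ are step-two nilpotent. Stochastic control in the presence of a frozen rough path is developed in \cite{BM,FLZ}.

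Common noise is known to regularize mean field problems in two opposite regimes. An additive noise suffices when the interaction goes through the mean \cite{Foguen,CJ}, while general interactions are treated with an infinite dimensional noise \cite{Delarue,DMS}. In Hilbert spaces one usually assumes that the control acts in the range of the noise \cite{FT}. This would hold in \eqref{sde} if $\eta$ were fresh noise. With $\eta$ frozen, the noise has rank one whatever the number $m$ of controls.

Lifted to the space of square integrable random variables, the HJB equation of the limit problem formally reads
\begin{align}\label{hjb}
-dV=\Big(\tfrac12D^2V(\sigma,\sigma)+L+\min_{\theta\in\Theta}\big\{\tfrac\lambda2|\theta|^2+\theta\cdot q\big\}\Big)dt+q\cdot\circ\,d\eta,\qquad q_k=\langle g_k,\nabla V\rangle .
\end{align}
In a time $h$ the control moves the state by $O(h)$ along the $g_k$. Meanwhile $W$ moves it along the commutator $[g_k,\sigma]$ by $\int_t^{t+h}(\eta^k_u-\eta^k_t)dW_u$, a Gaussian variable whose standard deviation is also of order $h$. When these commutators span the features, diffusion and nonlinearity are therefore in exact balance, as for the critical fractional Burgers and Hamilton--Jacobi equations \cite{KNS,Silvestre}. At the linear level this is the mechanism behind partial hypoellipticity \cite{BisMic} and enhanced dissipation by white-in-time shears \cite{CHV}.

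Our \emph{first main contribution} is a global $C^{1,1}$ estimate for \eqref{hjb}, uniform in the distribution (Theorem \ref{main}). We first break the criticality with a H\"older estimate for $q$. To this end we couple two optimal trajectories by reflecting one Gaussian coordinate of $W$, and use semiconcavity at a positive fraction of all scales. We then bound the derivative of $\nabla V$ along the features by an integration by parts that cancels commutators up to length three. Approximate formulas of this type go back to \cite{HM}. The remainder is absorbed through the Riccati structure of the Hessian, and we conclude by continuation in time. These last two devices are adapted from \cite{LMMZ}.

Our \emph{second main contribution} concerns training and generalization. The objective, although not convex, satisfies a global Polyak--\L ojasiewicz inequality. So it has a single stationary point, and gradient descent converges from any starting control (Theorem \ref{landscape}). For every sample distribution the optimal parameters converge at the rate $N^{-1/2}$ and the excess risk is $O(N^{-1})$ (Theorem \ref{rates}). By comparison, the Wasserstein distance that governs the rates in \cite{LMMZ} is typically of order $N^{-1/d}$ for $d\ge3$.

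\medskip
\noindent{\bf Some concluding remarks.} Our drift is linear in the weights and, unlike that of \cite{LMMZ}, does not depend on the empirical measure. The losses may depend on it nonlinearly. The bracket condition below forces the features to be trigonometric along $\sigma$, but leaves them arbitrary in the other directions. Our constants are not explicit, and may depend on $\eta$, $d$ and $m$.

\medskip
Section \ref{sec2} contains the assumptions and the statements. The uniform estimates are proved in Section \ref{sec3} and the convergence rates in Section \ref{sec4}. Section \ref{sec5} gives the examples, and the Appendix proves the required properties of $\eta$.

\section{The model, standing assumptions and main results}\label{sec2}

Let $(\mathcal F_t)$ be the augmented filtration of $W$. Outside the Appendix, $\mathbb P$, $\E$ and $\E_t=\E[\,\cdot\,|\mathcal F_t]$ refer to $W$ alone. Let $H=L^2((0,1);\R^d)$, with product $\langle\cdot,\cdot\rangle$ and norm $|\cdot|$. A function on $\mathcal P_2(\R^d)$ is identified with its lift to $H$, obtained by evaluating it at the law of $x\in H$. Maps and vector fields on $\R^d$ act on $H$ by composition.

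\begin{assumption}\label{ass}
\begin{enumerate}
\item $T,\lambda>0$, and $\Theta\subset\R^m$ is nonempty, compact and convex.
\item The fields $g_1,\dots,g_m$ are bounded with all their derivatives.
\item The losses $L,U:\mathcal P_2(\R^d)\to\R$ have Fr\'echet differentiable lifts. The gradients $\nabla L,\nabla U$ are Lipschitz from $H$ to $H$ and bounded in $L^\infty(0,1)$.
\end{enumerate}
\end{assumption}

We call the losses \emph{linear} if they have the form $\mu\mapsto\int\varphi\,d\mu$ with $\nabla\varphi$ bounded and Lipschitz. Let $E=\operatorname{span}\{g_1,\dots,g_m\}$ and $\partial_\sigma=\sigma\cdot\nabla$.

\medskip
\noindent{\bf Hypothesis (B).} \quad $\partial_\sigma E\subset E\subset\R\sigma+\partial_\sigma E$.
\medskip

This holds for any finite family of pairs $\cos(\omega\cdot y)e$, $\sin(\omega\cdot y)e$, with $\omega,e\in\R^d$ and $\omega\cdot\sigma\ne0$. In particular $|\sigma|$ may be arbitrarily small. Labels can be carried as extra coordinates that do not move.

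We read \eqref{sde} as a rough differential equation (see Section \ref{sec31}) and denote its flow by $\Phi^\theta_{t,s}$. Admissible controls are the progressively measurable $\Theta$-valued processes. With $\mu_s=(\Phi^\theta_{t,s})_\sharp\mu$, the objective is
\[
J(t,\mu,\theta)=\E\Big[\int_t^T\Big(L(\mu_s)+\frac\lambda2|\theta_s|^2\Big)ds+U(\mu_T)\Big].
\]

\begin{problem}\label{prob}
Minimize $J(t,\mu,\cdot)$ over admissible controls.
\end{problem}

The value is $V(t,\mu)$. For $\mu^N=\frac1N\sum_i\delta_{x_i}$ this is exactly the training problem with $N$ samples. For $q\in\R^m$ and $\theta\in\Theta$ put
\[
\Pi(q)=\operatorname*{arg\,min}_{a\in\Theta}\Big\{\frac\lambda2|a|^2+a\cdot q\Big\},\qquad
\varrho(\theta,q)=\frac\lambda2|\theta|^2+\theta\cdot q-\min_{a\in\Theta}\Big\{\frac\lambda2|a|^2+a\cdot q\Big\}.
\]

\begin{theorem}\label{main}
There is a set $\Omega_m$ of paths $\eta$, of full Wiener measure and depending only on $m$, with the following property. For every $\eta\in\Omega_m$ and all data satisfying Assumption \ref{ass} and {\bf Hypothesis (B)} there is $C$ such that:
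\begin{enumerate}
\item for every $t\in[0,T]$, the lift of $V(t,\cdot)$ has a $C$-Lipschitz gradient on $H$;
\item for every $(t,\mu)\in[0,T]\times\mathcal P_2(\R^d)$, Problem \ref{prob} has a unique optimal control. It is given by a feedback $\theta^*(s,\mu_s)$, and
\[
|\theta^*(s,\mu)-\theta^*(s,\nu)|\le C\,\mathcal W_2(\mu,\nu).
\]
\end{enumerate}
\end{theorem}

In the next two theorems $t=0$, $\|\theta\|^2=\E\int_0^T|\theta_s|^2ds$, and $\theta^\mu$ is the optimal control for $\mu$. We write the gradient of $J(0,\mu,\cdot)$ for this norm as $\lambda\theta+G^\mu(\theta)$, see \eqref{adjoint}, and set
\[
\Gap^\mu(\theta)=\E\int_0^T\varrho\big(\theta_s,G^\mu_s(\theta)\big)ds .
\]
This vanishes exactly when $\theta$ satisfies the stochastic maximum principle. If $-G^\mu/\lambda$ takes values in $\Theta$, it equals $\frac1{2\lambda}\|\lambda\theta+G^\mu(\theta)\|^2$, and the iteration below is gradient descent with step $\kappa/\lambda$.

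\begin{theorem}\label{landscape}
Under the assumptions of Theorem \ref{main} there are $C,\kappa_0>0$ such that, for all $\mu\in\mathcal P_2(\R^d)$ and all admissible $\theta$,
\begin{align}\label{PL}
C^{-1}\|\theta-\theta^\mu\|^2\le J(0,\mu,\theta)-V(0,\mu)\le C\Gap^\mu(\theta).
\end{align}
For $0<\kappa\le\kappa_0$ and any admissible $\theta^{(0)}$, the iterates $\theta^{(n+1)}=(1-\kappa)\theta^{(n)}+\kappa\Pi(G^\mu(\theta^{(n)}))$ satisfy $\|\theta^{(n)}-\theta^\mu\|^2\le C(1-\kappa/C)^n$.
\end{theorem}

\begin{theorem}\label{rates}
Suppose in addition that the losses are linear. Then $\|\theta^\mu-\theta^\nu\|\le C\mathcal W_1(\mu,\nu)$. Let $x_1,\dots,x_N$ be i.i.d.\ with any law $\mu\in\mathcal P_2(\R^d)$, and let $\mathbf P,\mathbf E$ refer to these samples. Then, with $C$ independent of $\mu$ and $N$, and for all $z\ge0$,
\begin{gather*}
\mathbf E\|\theta^{\mu^N}-\theta^\mu\|^2\le\frac CN,\qquad
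\mathbf P\Big(\|\theta^{\mu^N}-\theta^\mu\|>\frac{C(1+z)}{\sqrt N}\Big)\le e^{-z^2},\\
0\le\mathbf EJ(0,\mu,\theta^{\mu^N})-V(0,\mu)\le\frac CN,\qquad
0\le V(0,\mu)-\mathbf EV(0,\mu^N)\le\frac CN.
\end{gather*}
\end{theorem}

Section \ref{sec5} shows that these rates are sharp, and that both $W$ and $\eta$ are needed. For bounded losses, the constraint $\theta\in\Theta$ is inactive when $\Theta$ is a large ball (Remark \ref{unconstrained}).

\section{The lifted problem and the uniform estimates}\label{sec3}

Fix an integer $R\ge1$ with $|\theta|\le R$ on $\Theta$. Constants $C$ may depend on the data and on $\eta$, but never on the initial time or state.

\subsection{The flow and the estimates on the first order derivatives}\label{sec31}

Set $g_0=\sigma$. Let $\Z$ be the Stratonovich rough path over $(W,\eta)$, defined by dyadic piecewise linear approximation, and let $\|\Z\|_{s,t}$ be its homogeneous $\frac52$-variation norm on $[s,t]$. For $v\in L^1([0,T];\R^{1+m})$ let $\Z^v$ be the translation of $\Z$ by $\int v$. Let $\Phi^v$ be the flow of $dX=\sum_{k=0}^mg_k(X)d\Z^{v,k}$. We write $\Phi^\theta$ when $v=(0,\theta)$, and put
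\[
\delta=\|\Z\|_{s,t}+\int_s^t|v_u|du .
\]
For a word $K=k_1\cdots k_n$ in the letters $0,\dots,m$, let $\Z^{v,K}_{s,t}$ be the corresponding iterated integral and $\ad_KY=[g_{k_1},[\dots,[g_{k_n},Y]]]$, where $[Y,Y']=Y\cdot\nabla Y'-Y'\cdot\nabla Y$. The pull-back of a vector field is $\Phi^*Y=(D\Phi)^{-1}Y\circ\Phi$, and $\Phi_*=(\Phi^{-1})^*$. We use the following standard facts \cite[Chapters 9--11 and 15]{FV}.

\begin{itemize}
\item[(F1)] $\Phi^v_{s,t}$ is a smooth diffeomorphism. If $\delta\le1$, it and its inverse are within $C\delta$ of the identity in $C^3$.
\item[(F2)] The derivative of $\Phi^v_{s,t}$ with respect to $v$ in the direction $v'$ is
\[
\sum_k\int_s^t\big(D\Phi^v_{u,t}\,g_k\big)\circ\Phi^v_{s,u}\;v'^k_u\,du=D\Phi^v_{s,t}\sum_k\int_s^t(\Phi^v_{s,u})^*g_k\;v'^k_u\,du .
\]
\item[(F3)] If $\delta\le1$ and $Y\in C_b^\infty$, then
\[
\Big\|(\Phi^v_{s,t})^*Y-\sum_{|K|\le n}\Z^{v,K}_{s,t}\ad_KY\Big\|_\infty\le C_{n,Y}\,\delta^{n+1}.
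\]
Here $|\Z^{v,K}_{s,t}|\le C\delta^{|K|}$ and $|\Z^{v,K}_{s,t}-\Z^K_{s,t}|\le C\delta^{|K|-1}\int_s^t|v|$. The same expansion holds for $(\Phi^v_{s,t})_*Y$, with the time-reversed path.
\item[(F4)] Almost surely, for all $w\in L^2$ at once, the rough path over $(W+\int w,\eta)$ is $\Z^{(w,0)}$.
\end{itemize}
The expansion in (F3) is the Euler estimate for the equation satisfied by $(\Phi,(D\Phi)^{-1})$.

Let $\mathbb I$ be the set of words of length at most $3$ in the letters $1,\dots,m$, including the empty word. For $I\in\mathbb I$ put $\sigma_I=\ad_I\sigma$. The integral $\eta^I_{s,t}:=\Z^I_{s,t}$ depends only on $\eta$. Let $\Gamma(t,h)$ be the Gram matrix in $L^2(0,1)$ of the functions $u\mapsto h^{-|I|/2}\eta^I_{t,t+hu}$, $I\in\mathbb I$. If $\Gamma(t,h)\ge\gamma>0$ and $c\in\R^{\mathbb I}$, a linear combination of these functions gives a deterministic $w\in L^2(t,t+h)$ with
\begin{align}\label{moments}
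\int_t^{t+h}\eta^I_{t,u}w_u\,du=h^{(|I|+1)/2}c_I\quad(I\in\mathbb I),\qquad\|w\|_{L^2}\le\gamma^{-1/2}|c| .
\end{align}
Finally, let $\mathfrak n$ be the number of intervals in the partition of $[0,T]$ obtained by stopping each time the norm of $\Z$ on the current interval reaches $1/2$.

\begin{lemma}\label{eta}
For almost every $\eta$, property {\rm(F4)} holds $\mathbb P$-a.s., and the following hold for all $T$ and all $\varepsilon\in(0,\frac1{10}]$.
\begin{enumerate}
\item The variables $e^{\mathfrak n}$ and $\sup_{s<t\le T}\|\Z\|_{s,t}(t-s)^{\varepsilon-1/2}$ have finite moments of all orders.
\item $\Gamma(t,h)\ge h^\varepsilon$ for all $t\le T$ and all $h\le h_0(\eta,T,\varepsilon)$.
\item For each integer $b\ge2$ there is $\gamma>0$ with the following property, for all large $n$ and all $t\in b^{-2n}\mathbb Z\cap[0,T]$. Among the $n$ consecutive intervals $[t',t'+h]$ that start from $t$ and have lengths $b^{-(2n-1)},\dots,b^{-n}$, at least $n/2$ satisfy $\Gamma(t',h)\ge\gamma$.
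\end{enumerate}
\end{lemma}

The proof is in the Appendix. The lemma defines $\Omega_m$, and from now on $\eta\in\Omega_m$ is fixed. Cutting $[s,t]$ into intervals on which $\delta\le1$, we get from (F1)
\begin{align}\label{flow}
\|\Phi^\theta_{s,t}-\id\|_{C^3}\le(\delta\wedge1)\,C^{1+\mathfrak n+\int_s^t|\theta|},
\end{align}
with $C$ independent of $R$. In particular $\sup_{|\theta|\le R}\|\Phi^\theta_{t,t+h}-\id\|_{C^3}$ is $O(h^{2/5})$ in every $L^k(\mathbb P)$. Set
\[
\Xi_s=1+\sup\big\{\|D^j\Phi^\theta_{u,t}\|_\infty:\ j=1,2,\ s\le u\le t\le T,\ |\theta|\le R\big\}.
\]
This variable is independent of $\mathcal F_s$, and its moments are bounded uniformly in $s$.

For an admissible $\theta$ and $y\in H$, let
\[
J_s(y)=\E_s\Big[\int_s^T\Big(L(\Phi^\theta_{s,u}y)+\frac\lambda2|\theta_u|^2\Big)du+U(\Phi^\theta_{s,T}y)\Big]\ \ge V(s,y).
\]
Along the trajectory $X_s=\Phi^\theta_{t,s}(x)$ define the adjoint process and $G$ by
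\begin{align}\label{adjoint}
p_s=\nabla J_s(X_s)=\E_s\Big[D\Phi^\theta_{s,T}(X_s)^\top\nabla U(X_T)+\int_s^TD\Phi^\theta_{s,u}(X_s)^\top\nabla L(X_u)du\Big],\qquad G^k_s=\langle g_k(X_s),p_s\rangle .
\end{align}

\begin{lemma}\label{first}
\begin{enumerate}
\item Let $X^a$ be the trajectory from time $t$ associated with $(1-a)(x,\theta)+a(x',\theta')$, $a\in[0,1]$. Let $D_s=\Xi_t|x-x'|+\int_t^s\Xi_u|\theta_u-\theta'_u|du$. Then
\[
|\partial_aX^a_s|\le CD_s,\qquad\|\partial^2_aX^a_s\|_{L^1}\le CD_s^2,\qquad
\E D_s^2\le C|x-x'|^2+C(s-t)\,\E\int_t^s|\theta_u-\theta'_u|^2du .
\]
\item $\nabla J_s$ is bounded by $C$ in $L^\infty$ and is $C$-Lipschitz on $H$. Hence $V(t,\cdot)$ is $C$-Lipschitz for the $L^1$ norm, $V(t,\cdot)-C|\cdot|^2$ is concave, and $|V(t,x)-V(t+h,x)-hL(x)|\le Ch^{2/5}$.
\item $\big|J(0,x,\theta')-J(0,x,\theta)-\E\int_0^T(\lambda\theta_s+G_s)\cdot(\theta'_s-\theta_s)ds\big|\le C\|\theta'-\theta\|^2$.
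\end{enumerate}
\end{lemma}

\begin{proof}
By (F2), with $\Phi$ the flow of the interpolated control,
\[
\partial_aX^a_s=D\Phi_{t,s}(X^a_t)(x'-x)+\sum_k\int_t^s(D\Phi_{u,s}g_k)(X^a_u)(\theta'^k_u-\theta^k_u)du .
\]
Differentiating (F2) in space gives $\|\partial_aD\Phi_{u,s}\|_\infty\le C\Xi_u\int_u^s\Xi|\theta-\theta'|$. The two pathwise bounds in (1) follow. The third holds because $\Xi_u$ is independent of $(\theta_u,\theta_u')$.

The bounds on $\nabla J_s$ follow from \eqref{adjoint}, Assumption \ref{ass}(3) and $\E_s\Xi_s^2\le C$. Lipschitz continuity and semiconcavity pass to the infimum. The bound in time follows from $\E|J_{t+h}(X_{t+h})-J_{t+h}(x)|\le Ch^{2/5}$. For (3), expand $L$ and $U$ to first order and use (1), pairing $\partial_a^2X^a\in L^1$ with $\nabla L,\nabla U\in L^\infty$.
\end{proof}

Since $H$ is separable and the $J_s$ are uniformly Lipschitz, the usual concatenation argument (as in \cite[Section 5]{FLZ}) gives the dynamic programming principle
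\begin{align}\label{dpp}
V(t,x)=\inf_\theta\E\Big[\int_t^s\Big(L(X_u)+\frac\lambda2|\theta_u|^2\Big)du+V(s,X_s)\Big].
\end{align}
The map $\Pi$ is $\lambda^{-1}$-Lipschitz and $\nabla_q\varrho=\theta-\Pi(q)$. Together with strong convexity in $\theta$, this yields
\begin{align}\label{gap}
\frac\lambda2|\theta-\Pi(q)|^2\le\varrho(\theta,q)\le2\varrho(\theta,q')+\frac1\lambda|q-q'|^2 .
\end{align}

\subsection{The estimates on the second order derivatives}

Call $t_0\in[0,T]$ \emph{regular} if $V(t,\cdot)$ is semiconvex, uniformly in $t\in[t_0,T]$. Clearly $T$ is regular. On a Hilbert space, a continuous function that is both semiconvex and semiconcave has a Lipschitz gradient, with constant controlled by the two moduli \cite{LL}. So, for regular $t_0$, we may define on $[t_0,T]\times H$
\[
P=\nabla V,\qquad q_k(t,x)=\langle g_k(x),P(t,x)\rangle,\qquad\Lambda=\Lip P<\infty .
\]
Here $\Lip$ is the Lipschitz constant in $x$, maximized over $[t_0,T]$. By Lemma \ref{first}(2), $P$ and $q$ are bounded by $C$, and by interpolation they are uniformly continuous in $(t,x)$. \emph{Below, $t_0$ is regular and the constants $C$ depend neither on $t_0$ nor on $\Lambda$.} The goal is to bound $\Lambda$.

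\subsubsection{Short time estimates and verification}

\begin{lemma}\label{extend}
There is $c>0$, independent of $t_0$, such that $(t_0-c/(1+\Lambda))^+$ is regular.
\end{lemma}

\begin{proof}
Let $t<t_0$. Denote by $F(a)$ the expectation in \eqref{dpp} with $s=t_0$, evaluated along $X^a$. We use that $V(t_0,\cdot)$ and $L$ are semiconvex and $L^1$-Lipschitz. Lemma \ref{first}(1) then gives
\[
F(0)+F(1)-2F(\tfrac12)\ge\Big(\frac\lambda4-C(1+\Lambda)(t_0-t)\Big)\E\int_t^{t_0}|\theta-\theta'|^2-C(1+\Lambda)|x-x'|^2 .
\]
If $t_0-t\le c/(1+\Lambda)$, the first term on the right is nonnegative. Since $F(\frac12)\ge V(t,\frac{x+x'}2)$, taking the infimum over $\theta,\theta'$ shows that $V(t,\cdot)$ is semiconvex with constant $C(1+\Lambda)$.
\end{proof}

\begin{lemma}\label{verif}
For $t\ge t_0$, $x\in H$ and every admissible $\theta$,
\begin{align}\label{ver}
J(t,x,\theta)-V(t,x)=\E\int_t^T\varrho\big(\theta_s,q(s,X_s)\big)ds .
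\end{align}
The closed loop equation $\theta_s=\Pi(q(s,X_s))$ has a unique solution, and this is the unique optimal control. Along it $p_s=P(s,X_s)$, and for every stopping time $\tau\in[t,T]$,
\begin{align}\label{mart}
P(t,x)=\E[\mathcal M_\tau],\qquad q(t,x)=\E[q(\tau,X_\tau)+S_\tau],
\end{align}
where
\begin{align*}
\mathcal M_s&=D\Phi_{t,s}(x)^\top P(s,X_s)+\int_t^sD\Phi_{t,u}(x)^\top\nabla L(X_u)du,\\
S^k_s&=\big\langle D\Phi_{t,s}(x)g_k(x)-g_k(X_s),P(s,X_s)\big\rangle+\int_t^s\big\langle D\Phi_{t,u}(x)g_k(x),\nabla L(X_u)\big\rangle du .
\end{align*}
\end{lemma}

\begin{proof}
Start from $(s,x)$, and let $X^0$ be the trajectory with zero control. By (F2) and \eqref{flow},
\[
X_{s+h}-X^0_{s+h}=\sum_kg_k(x)\int_s^{s+h}\theta^k_u\,du+O(h^{7/5})
\]
in every $L^k(\mathbb P;H)$. As $P$ is uniformly continuous,
\[
\E\Big[\int_s^{s+h}\Big(L(X_u)+\frac\lambda2|\theta_u|^2\Big)du+V(s+h,X_{s+h})\Big]
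=A+\E\int_s^{s+h}\Big(\frac\lambda2|\theta_u|^2+\theta_u\cdot q(s,x)\Big)du+o(h),
\]
uniformly in $(s,x,\theta)$. Here $A=hL(x)+\E V(s+h,X^0_{s+h})$ does not depend on $\theta$. Take the infimum and use \eqref{dpp}: the left side exceeds $V(s,x)$ by $\E\int_s^{s+h}\varrho(\theta_u,q(s,x))du+o(h)$. Applying this conditionally at the points of a partition and summing proves \eqref{ver}.

The closed loop equation is solved path by path by Picard iteration, using Lemma \ref{first}(1). By \eqref{ver} and \eqref{gap}, a control is optimal if and only if it solves this equation. For that control, $J(t,\cdot,\theta)-V(t,\cdot)$ is nonnegative and vanishes at $x$, so $P(t,x)=\nabla_xJ(t,x,\theta)$. After time $s$, the solution is the closed loop solution from $(s,X_s)$, driven by the later increments of $W$. Hence $P(s,X_s)=p_s$, and \eqref{adjoint} shows that the continuous process $\mathcal M$ is a martingale. Optional stopping gives the first identity in \eqref{mart}. Pairing it with $g_k(x)$ gives the second.
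\end{proof}

In particular, along optimal trajectories,
\begin{align}\label{almostmart}
|q(t,x)-\E q(t+h,X_{t+h})|\le Ch^{2/5}.
\end{align}
For a vector field $Y\in C_b^\infty$ with flow $e^{sY}$, and $F\in\{P,q\}$, set
\[
[F]_Y=\sup\big\{s^{-1}|F(t,e^{sY}x)-F(t,x)|:\ t\in[t_0,T],\ x\in H,\ s>0\big\}.
\]
The next lemma reduces the bound on $\Lambda$ to finitely many directions. It expresses the symmetry of the Hessian and the quadratic structure of the Riccati equation.

\begin{lemma}\label{riccati}
$\Lip q\le C\big(1+\max_{|I|\le1}[P]_{\sigma_I}\big)$ and $\Lambda\le C\big(1+(\Lip q)^2\big)$.
\end{lemma}

\begin{proof}
Let $Y=\sigma_I$ and $s\le1$. The function $x\mapsto s^{-1}(V(t,e^{sY}x)-V(t,x))$ has G\^ateaux gradient $s^{-1}(De^{sY}(x)^\top P(t,e^{sY}x)-P(t,x))$, of norm at most $[P]_Y+C$. Its limit $\langle Y(x),P(t,x)\rangle$ is therefore Lipschitz with this constant. By {\bf Hypothesis (B)}, each $g_k$ is a combination of the $\sigma_I$ with $|I|\le1$. This proves the first bound.

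Let $\theta'$ be optimal from $(t,x')$, with trajectory $X'$, and let $X$ be the trajectory from $(t,x)$ with the same control. By \eqref{ver} and \eqref{gap},
\[
J(t,x,\theta')-V(t,x)\le\frac1\lambda\E\int_t^T|q(s,X_s)-q(s,X'_s)|^2ds\le C(\Lip q)^2|x-x'|^2 .
\]
Also $J(t,x,\theta')\ge V(t,x')+\langle P(t,x'),x-x'\rangle-C|x-x'|^2$ by Lemma \ref{first}(2). So $V(t,\cdot)$ is semiconvex with constant $C(1+(\Lip q)^2)$.
\end{proof}

\subsubsection{A H\"older estimate for the feedback}

\begin{proposition}\label{holder}
There is $\alpha\in(0,\frac12]$, independent of $t_0$ and $\Lambda$, such that on $[t_0,T]\times H$
\[
|q(t,x)-q(t',x')|\le C\big(|t-t'|^{1/2}+|x-x'|\big)^\alpha .
\]
\end{proposition}

\begin{proof}
Put $R_1=1+2R$ and $b=5R_1$, and take $\gamma$ from Lemma \ref{eta}(3). Write $x'\sim_\rho x$ if
\[
x'-x=\sum_ka_kg_k(x)+\xi,\qquad a\in\R^m,\quad|a|\le\rho,\quad|\xi|\le\rho^{5/4}.
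\]
Let $\omega(t,\rho)=\sup\{|q(t,x')-q(t,x)|:x'\sim_\rho x\}$, which is at most $C$. We claim that there are $c,\rho_0\in(0,1)$, independent of $t_0$ and $\Lambda$, such that for $0\le h\le\rho\le\rho_0$ and $t_0\le t\le T-h$,
\begin{align}\label{decay}
\omega(t,\rho)\le(1-c\chi)\,\omega(t+h,b\rho)+C\rho^{1/4}.
\end{align}
Here $\chi=1$ if $h=\rho$ and $\Gamma(t,h)\ge\gamma$, and $\chi=0$ otherwise.

\emph{Step 1: the coupling.} Suppose $\chi=1$. Fix $x'\sim_\rho x$ and a unit vector $e\in\R^m$ with $e\cdot(q(t,x')-q(t,x))=|q(t,x')-q(t,x)|$. By {\bf Hypothesis (B)}, $\sum_ke_kg_k=\sum_{|I|\le1}c_I\sigma_I$ with $|c_I|\le C$. By \eqref{moments} there is $w\in L^2(t,t+h)$ with
\[
\int_t^{t+h}\eta^I_{t,u}w_u\,du=hc_I\quad(|I|\le1),\qquad\|w\|_{L^2}=K_0,
\]
where $K_0$ depends only on $\gamma$ and the vector fields. The norm is made exactly $K_0$ by adding a function orthogonal to these $\eta^I_{t,\cdot}$. Define
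\[
\zeta=-\frac2{K_0^2}\int_t^{t+h}w_u\,dW_u,\qquad A=\{2R_1\le|\zeta|\le4R_1\},\qquad W'=W+\zeta\mathbf 1_A\int_0^\cdot w_u\,du .
\]
The map $W\mapsto W+\zeta\int w$ changes the sign of the Gaussian coordinate $\zeta$ and fixes those orthogonal to it. The event $A$ is invariant under this map, so $W'$ has the Wiener law. The number $c=\frac12\mathbb P(A\cap\{\zeta>0\})>0$ depends only on $K_0$ and $R$.

Let $(X,\theta)$ be the closed loop solution from $(t,x)$ driven by $W$, and $(X',\theta')$ the one from $(t,x')$ driven by $W'$. The coupling is not adapted, but \eqref{almostmart} only involves the marginal laws. Thus
\begin{align}\label{coupled}
|q(t,x')-q(t,x)|\le\E[e\cdot\Delta]+C\rho^{2/5},\qquad\Delta=q(t+h,X'_{t+h})-q(t+h,X_{t+h}).
\end{align}

\emph{Step 2: the displacement.} By (F4), $X'_{t+h}=\Phi^{v'}_{t,t+h}(x')$ with $v'=(\zeta\mathbf 1_Aw,\theta')$. We work on the event $\{\|\Z\|_{t,t+h}\le\rho^{2/5}\}$. By Lemma \ref{eta}(1) its complement has probability at most $C\rho$. Since $\|w\|_{L^1}\le K_0\rho^{1/2}$, we have $\delta\le C\rho^{2/5}$ for every $v$ on the segment from $(0,\theta)$ to $v'$. For such $v$, (F3) and $[\sigma,\sigma]=0$ give
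\[
(\Phi^v_{t,u})^*g_k=g_k+O(\rho^{2/5}),\qquad(\Phi^v_{t,u})^*\sigma=\sum_{|I|\le1}\eta^I_{t,u}\sigma_I+O(\rho^{4/5}).
\]
Integrating (F2) along the segment,
\[
\Phi^{v'}_{t,t+h}(x)-X_{t+h}=\sum_k\Big(\zeta\mathbf 1_Ahe_k+\int_t^{t+h}(\theta'^k_u-\theta^k_u)du\Big)g_k(x)+O(\rho^{13/10}).
\]
By (F1), $X'_{t+h}-\Phi^{v'}_{t,t+h}(x)=x'-x+O(\rho^{7/5})$ in $H$, and $g_k(x)=g_k(X_{t+h})+O(\rho^{2/5})$. Hence, for $\rho_0$ small,
\begin{align}\label{displ}
X'_{t+h}-X_{t+h}=\sum_k(\zeta\mathbf 1_Ahe_k+a'_k)\,g_k(X_{t+h})+\xi',\qquad|a'|\le R_1\rho,\quad|\xi'|\le2\rho^{5/4}.
\end{align}
So $X'_{t+h}\sim_{b\rho}X_{t+h}$, and $|\Delta|\le\omega(t+h,b\rho)$.

\emph{Step 3: the gain.} By semiconcavity, $\langle P(t+h,y')-P(t+h,y),y'-y\rangle\le C|y'-y|^2$. We insert \eqref{displ} and use that $P$ is bounded, which gives
\[
\Delta\cdot(\zeta\mathbf 1_Ahe+a')\le C\rho^{5/4}.
\]
On $A\cap\{\zeta>0\}$ we have $\zeta h\ge2R_1\rho\ge2|a'|$, and therefore $e\cdot\Delta\le\frac12|\Delta|+C\rho^{1/4}$. With \eqref{coupled}, this proves \eqref{decay} for $\chi=1$. For $\chi=0$, use $W'=W$ and omit this step.

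\emph{Step 4: iteration.} Since $q(T,\cdot)$ is $C$-Lipschitz, \eqref{decay} gives $\omega(t,\rho)\le C\rho^{1/4}$ whenever $T-t\le\rho$. Start from any $t$ with $\rho=b^{-2n}$, $n$ large. Apply \eqref{decay} once to reach the next point of $b^{-2n}\mathbb Z$, and then on the $n$ intervals of Lemma \ref{eta}(3). If a step would cross $T$, stop and use the bound just stated. In either case
\[
\omega(t,b^{-2n})\le C(1-c)^{n/2}+Cb^{-n/4}.
\]
As $|x'-x|\le\rho^{5/4}$ implies $x'\sim_\rho x$, the function $q$ is H\"older continuous in $x$. H\"older continuity in $t$ follows from \eqref{almostmart} and \eqref{flow}.
\end{proof}

\subsubsection{Global in time estimates}

\begin{proposition}\label{global}
There is $\Lambda_*$ such that $\Lambda\le\Lambda_*$ for every regular $t_0$.
\end{proposition}

\begin{proof}
Let $\beta=\alpha/2\le1/4$, and for $0<r\le1$ define
\[
M(r)=\max_{I\in\mathbb I}r^{|I|+1}[P]_{\sigma_I},\qquad Q(r)=\max_{I\in\mathbb I}r^{|I|+1}[q]_{\sigma_I}.
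\]
We shall find $r_0$, independent of $t_0$ and $\Lambda$, such that for $r\le r_0$ the bounds
\begin{align}\label{boot}
M(r)\le r^{-\beta},\qquad Q(r)\le r^\beta
\end{align}
imply the same bounds with a factor $\frac12$. The functions $M,Q$ are continuous and at most $C(1+\Lambda)r$. So \eqref{boot} holds for small $r$, and then up to $r_0$. By Lemma \ref{riccati}, \eqref{boot} implies
\begin{align}\label{crude}
\Lip q\le Cr^{-2-\beta},\qquad\Lambda\le Cr^{-4-2\beta},
\end{align}
and taking $r=r_0$ will finish the proof.

Assume \eqref{boot}, and let $\varepsilon>0$ be small. We write $A\prec B$ if $A\le C_\varepsilon r^{-k\varepsilon}B$ with an absolute constant $k$. Finitely many such $k$ occur, and $\varepsilon$ is fixed so that $k\varepsilon\le\beta/2$ for all of them. Terms $O(s)$ and $O(s^2)$ have deterministic bounds, uniform in $(t,x)$, which may depend on $r$ and $\Lambda$. We take $s>0$ small enough to absorb them.

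\emph{Step 1: a graded norm.} For a bounded continuous vector field $Y$ let
\[
\|Y\|_r=\inf\Big\{\sum_{I\in\mathbb I}|a_I|+\|Y'\|_\infty:\ Y=\sum_{I\in\mathbb I}a_Ir^{|I|+1}\sigma_I+r^5Y'\Big\}.
\]
Then $\|Y\|_\infty\le Cr\|Y\|_r$ and $\|\sigma\|_r\le r^{-1}$, and $\|g_k\|_r\le Cr^{-2}$ by {\bf Hypothesis (B)}. Suppose that $y'=y+s(Y+r^5Y')(y)+O(s^2)$ in $H$. We pass from $y$ to $y'$ along the flows of the $\sigma_I$, one after another, and use \eqref{crude} for what remains. This gives
\begin{align}\label{incr}
\begin{aligned}
|P(u,y')-P(u,y)|&\le Cs\big(r^{-\beta}\|Y\|_r+\|Y'\|_\infty\big)+O(s^2),\\
|q(u,y')-q(u,y)|&\le Cs\big(r^{\beta}\|Y\|_r+r^2\|Y'\|_\infty\big)+O(s^2).
\end{aligned}
\end{align}

Fix $(t,x)\in[t_0,T]\times H$. Let $(X,\theta)$ be optimal and $\Phi_u=\Phi^\theta_{t,u}$. Set $t_1=(t+r^2)\wedge T$ and
\[
\tau=\inf\{u\ge t:\|\Z\|_{t,u}\ge r^{1-\varepsilon}\}\wedge t_1 .
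\]
By Lemma \ref{eta}(1), $\mathbb P(\tau<t_1)\le Cr$. We claim that for $u\le\tau$
\begin{gather}
\|\Phi_u^*Y\|_r+\|(\Phi_u)_*Y\|_r\prec\|Y\|_r,\label{stable}\\
\Phi_u^*\sigma=\sum_{I\in\mathbb I}\eta^I_{t,u}\sigma_I+A_u+B_u,\qquad\|A_u\|_r\prec1,\quad\|B_u\|_\infty\prec r^4 .\label{expand}
\end{gather}
Indeed, let $E_j=\operatorname{span}\{\sigma_I:|I|=j\}$. Since $[\sigma,E]\subset E$, the Jacobi identity and induction give $[\sigma,E_j]\subset E_j$. Thus $\ad_KE_j\subset E_{j+j'}$, where $j'$ is the number of nonzero letters of $K$. On $[t,\tau]$ we have $\delta\prec r$. Apply (F3) to $r^{|I|+1}\sigma_I$ with $n=3-|I|$. Each term, and the remainder, has $\|\cdot\|_r$-norm $\prec1$. The component $r^5Y'$ is handled by (F1), and \eqref{stable} follows.

For \eqref{expand}, apply (F3) to $\sigma$ with $n=3$, and let $B_u$ be the remainder. A word $K$ containing the letter $0$ has a coefficient $\prec r^{|K|}$, and $\ad_K\sigma\in E_{j'}$ with $j'+1\le|K|$. For the other words, $|\Z^{(0,\theta),I}_{t,u}-\eta^I_{t,u}|\prec r^{|I|+1}$. These two kinds of terms make up $A_u$.

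\emph{Step 2: perturbing the state and the noise.} Fix $I_0\in\mathbb I$, and set $Y^0=r^{|I_0|+1}\sigma_{I_0}$ and $x^s=e^{sY^0}x$. If $t+r^2\le T$, Lemma \ref{eta}(2) and \eqref{moments} provide a deterministic $w$ such that
\begin{align}\label{cancel}
Y^0+\sum_{I\in\mathbb I}\sigma_I\int_t^{t_1}\eta^I_{t,u}w_u\,du=0,\qquad\|w\|_{L^2}\prec1,\qquad\|w\|_{L^1}\prec r .
\end{align}
If $t+r^2>T$, take $w=0$. Let $(X^s,\theta^s)$ be the closed loop solution from $(t,x^s)$ driven by $W+s\int w$. Its flow is $\Phi^s_u=\Phi^{(sw,\theta^s)}_{t,u}$. Put $\vartheta=(\theta^s-\theta)/s$ and $\bar\vartheta=\sup_{[t,\tau]}|\vartheta|$.

On $[t,\tau]$ all these flows have $\delta\le1$. By (F1), (F2) and Gronwall's lemma, $\bar\vartheta$ has a deterministic bound, which may depend on $r$ and $\Lambda$. A second order Taylor expansion then gives, for $u\le\tau$,
\[
X^s_u=X_u+sY_u(X_u)+O(s^2),\qquad
Y_u=(\Phi_u)_*\Big(Y^0+\int_t^u\Big(w_{u'}\Phi_{u'}^*\sigma+\sum_k\vartheta^k_{u'}\Phi_{u'}^*g_k\Big)du'\Big).
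\]
By \eqref{stable}, $\|Y_u\|_r\prec1+\bar\vartheta$. Since $\Pi$ is Lipschitz, \eqref{incr} yields $\bar\vartheta\prec r^\beta(1+\bar\vartheta)+O(s)$. For $r_0$ small we conclude that
\begin{align}\label{response}
\bar\vartheta\prec r^\beta,\qquad\|Y_u\|_r\prec1\quad(u\le\tau).
\end{align}

\emph{Step 3: cancellation at the final time.} Let $\Delta P=P(\tau,X^s_\tau)-P(\tau,X_\tau)$, and define $\Delta q$ likewise. There are three cases.
\begin{itemize}
\item If $\tau=t+r^2$, then \eqref{stable}--\eqref{response} give $Y_\tau=Y+r^5Y'$ with $\|Y\|_r\prec r+r^\beta$ and $\|Y'\|_\infty\prec1$. By \eqref{incr}, $|\Delta P|\prec s$ and $|\Delta q|\prec sr^{2\beta}$.
\item If $\tau=T$, we use that $P(T,\cdot)$ and $q(T,\cdot)$ are $C$-Lipschitz. Since $\|Y_\tau\|_\infty\prec r$, we get $|\Delta P|+|\Delta q|\prec sr$.
\item If $\tau<t_1$, then \eqref{incr} and \eqref{response} give $|\Delta P|\prec sr^{-\beta}$ and $|\Delta q|\prec sr^\beta$. This case has probability at most $Cr$.
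\end{itemize}
Altogether,
\begin{align}\label{final}
\E|\Delta P|\prec s,\qquad\E|\Delta q|\prec sr^{2\beta}.
\end{align}

\emph{Step 4: integration by parts.} Let $\mathcal E=\exp(-s\int w\,dW-\frac{s^2}2\|w\|^2_{L^2})$, so that $\E\mathcal E=1$ and $\E|\mathcal E-1|\prec s$. Under $\mathcal E\,d\mathbb P$, the process $W+s\int w$ is a Brownian motion which generates the same filtration. So \eqref{mart} holds for the perturbed solution under this measure, at the same stopping time $\tau$. With the obvious notation,
\begin{align*}
P(t,x^s)-P(t,x)&=\E[(\mathcal E-1)\mathcal M^s_\tau]+\E[\mathcal M^s_\tau-\mathcal M_\tau],\\
q(t,x^s)-q(t,x)&=\E\big[(\mathcal E-1)\big(q(\tau,X^s_\tau)-q(t,x)+S^s_\tau\big)\big]+\E[\Delta q+S^s_\tau-S_\tau].
\end{align*}
For $u\le\tau$, (F1), (F2) and \eqref{response} give
\[
\|X^s_u-X_u\|_{L^\infty}+\|D\Phi^s_u(x^s)-D\Phi_u(x)\|_{L^\infty}\le Cs\big(r+\|w\|_{L^1}+r^2\bar\vartheta\big)\prec sr .
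\]
From the definitions of $\mathcal M$ and $S$ we deduce
\[
|\mathcal M^s_\tau|\le C,\qquad|\mathcal M^s_\tau-\mathcal M_\tau|\prec|\Delta P|+sr,\qquad|S^s_\tau|\prec r,\qquad|S^s_\tau-S_\tau|\prec r|\Delta P|+sr .
\]
Finally, Proposition \ref{holder} gives $|q(\tau,X^s_\tau)-q(t,x)|\prec r^\alpha=r^{2\beta}$. With \eqref{final} we obtain
\[
|P(t,x^s)-P(t,x)|\prec s,\qquad|q(t,x^s)-q(t,x)|\prec sr^{2\beta}.
\]
This holds for all small $s$, uniformly in $(t,x)$, hence for all $s>0$ by the group property of $e^{sY^0}$. Therefore $M(r)\le Cr^{-\beta/2}$ and $Q(r)\le Cr^{3\beta/2}$. For $r_0$ small, this improves \eqref{boot} by a factor $\frac12$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Start from $t_0=T$. By Lemma \ref{extend} and Proposition \ref{global}, regularity propagates backward in steps of length $c/(1+\Lambda_*)$. So $0$ is regular, which gives (1). Existence and uniqueness follow from Lemma \ref{verif}. Since $q_k(t,x)=\partial_sV(t,e^{sg_k}x)|_{s=0}$ depends only on the law of $x$, the feedback $\theta^*=\Pi\circ q$ is a function on $[0,T]\times\mathcal P_2(\R^d)$. It is Lipschitz on $H$, hence for $\mathcal W_2$.
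\end{proof}

\begin{remark}\label{unconstrained}
Let $L,U$ be bounded and let $\Theta$ be the ball of radius $R$ centered at $0$. Comparison with the zero control shows that optimal controls satisfy $\E_s\int_s^T|\theta|^2\le C$, with $C$ independent of $R$. Thus $\E_s\int_s^{s+h}|\theta|\le C\sqrt h$, and Khasminskii's lemma bounds all exponential moments of $\int|\theta|$ independently of $R$. By \eqref{flow} and \eqref{adjoint}, $q$ is bounded independently of $R$. For large $R$ the constraint is therefore inactive, and $\theta^\mu$ is the unique minimizer among all bounded adapted controls.
\end{remark}

\section{The convergence rates}\label{sec4}

\begin{proof}[Proof of Theorem \ref{landscape}]
Let $x\in H$ have law $\mu$, and let $X$ be the trajectory of $\theta$. By Theorem \ref{main} and Lemma \ref{first}(1),
\[
\E|\theta_s-\theta^\mu_s|^2\le2\,\E|\theta_s-\Pi(q(s,X_s))|^2+C\int_0^s\E|\theta_u-\theta^\mu_u|^2du .
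\]
Gronwall's lemma, \eqref{gap} and \eqref{ver} give the first inequality in \eqref{PL}.

The function $J_s-V(s,\cdot)$ is nonnegative on $H$ and has a $C$-Lipschitz gradient. Any such function $F$ satisfies $|\nabla F|^2\le2CF$. Hence
\[
|G_s-q(s,X_s)|^2\le C|p_s-P(s,X_s)|^2\le C\big(J_s(X_s)-V(s,X_s)\big).
\]
Let $f(s)=\E[J_s(X_s)-V(s,X_s)]$. By \eqref{ver}, applied conditionally, and \eqref{gap},
\[
f(s)=\E\int_s^T\varrho(\theta_u,q(u,X_u))du\le2\Gap^\mu(\theta)+C\int_s^Tf(u)du .
\]
Gronwall's lemma gives the second inequality in \eqref{PL}.

Finally, let $\bar\theta=\Pi(G^\mu(\theta))$. By convexity $(\lambda\theta+G)\cdot(\bar\theta-\theta)\le-\varrho(\theta,G)$, and by \eqref{gap} $\|\bar\theta-\theta\|^2\le\frac2\lambda\Gap^\mu(\theta)$. Lemma \ref{first}(3) then gives
\[
J(0,\mu,\theta+\kappa(\bar\theta-\theta))\le J(0,\mu,\theta)-(\kappa-C\kappa^2)\Gap^\mu(\theta).
\]
For small $\kappa$, \eqref{PL} shows that each step multiplies $J-V$ by at most $1-\kappa/C$. Initially $J-V\le C$ by \eqref{ver}.
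\end{proof}

\begin{proof}[Proof of Theorem \ref{rates}]
For linear losses, $J(0,\mu,\theta)$ is linear in $\mu$ and $G^\mu(\theta)=\int G^{\delta_y}(\theta)\mu(dy)$. By Lemma \ref{first}, the map $y\mapsto G^{\delta_y}(\theta)$ is bounded and Lipschitz for $\|\cdot\|$, uniformly in $\theta$. Set
\[
\mathfrak d=\|G^\nu(\theta^\mu)-G^\mu(\theta^\mu)\|\le C\mathcal W_1(\mu,\nu).
\]
By Lemma \ref{verif}, $\Gap^\mu(\theta^\mu)=0$. Thus $\Gap^\nu(\theta^\mu)\le\mathfrak d^2/\lambda$ by \eqref{gap}, and \eqref{PL} for $\nu$ gives
\begin{align}\label{stab}
C^{-1}\|\theta^\nu-\theta^\mu\|^2\le J(0,\nu,\theta^\mu)-V(0,\nu)\le C\mathfrak d^2 .
\end{align}
Put $F=J(0,\mu,\cdot)-J(0,\nu,\cdot)$. By the optimality of $\theta^\nu$ and Lemma \ref{first}(3),
\[
J(0,\mu,\theta^\nu)-V(0,\mu)\le F(\theta^\nu)-F(\theta^\mu)\le\mathfrak d\,\|\theta^\nu-\theta^\mu\|+C\|\theta^\nu-\theta^\mu\|^2\le C\mathfrak d^2 .
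\]
Now take $\nu=\mu^N$. As $\theta^\mu$ does not depend on the samples, $\mathfrak d$ is the norm of an average of $N$ i.i.d.\ bounded centered variables in a Hilbert space. So $\mathbf E\mathfrak d^2\le C/N$. Changing one sample changes $\mathfrak d$ by at most $C/N$, and the bounded differences inequality gives the tail bound. The estimate on the minima follows from \eqref{stab} and $\mathbf EJ(0,\mu^N,\theta^\mu)=V(0,\mu)$.
\end{proof}

\section{Examples: both noises are needed and the rates are sharp}\label{sec5}

\begin{proposition}\label{needed}
Let $d=1$, $g_1=\cos$, $g_2=\sin$, $L=0$, and let $\Theta$ be the unit disc.
\begin{enumerate}
\item Let $\sigma=0$, $\eta\in\Omega_2$ and $U(\mu)=A\int\cos y\,\mu(dy)$. If $A$ is large, Problem \ref{prob} has several optimal controls from $(0,\delta_y)$ for some $y$.
\item Let $\eta=0$, $\sigma\in\R$, $U(\mu)=\int y\,\mu(dy)$ and $T>2\pi\lambda$. If $\mu$ is uniform on $[0,2\pi]$, Problem \ref{prob} has a continuum of optimal controls from $(0,\mu)$.
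\end{enumerate}
\end{proposition}

\begin{proof}
Both problems will reduce to deterministic ones. These have minimizers, since the flow is weakly continuous on bounded sets of controls.

(1) Suppose the deterministic minimizer is unique for every $y$. By compactness the optimal terminal point $\psi(y)$ is continuous, and $\psi(y+2\pi)=\psi(y)+2\pi$. So $\psi(y_0)=0$ for some $y_0$, and $V(0,\delta_{y_0})\ge A$. On the other hand, $g_1^2+g_2^2=1$. By (F2) and periodicity, the terminal points reachable from any $y$ contain an interval of a fixed length $\ell\in(0,\pi]$, independent of $A$. Hence $V(0,\delta_{y_0})\le A\cos(\ell/2)+\lambda T/2$, a contradiction for large $A$.

(2) Identify $\R^2$ with $\mathbb C$. The change of variables $\tilde X=X-\sigma W$, $\tilde\theta=e^{-i\sigma W}\theta$ preserves the cost and reduces the problem to $\sigma=0$. Multiplying the control by $e^{ia}$ conjugates the flow by a translation, which leaves the cost unchanged. It remains to see that $0$ is not optimal.

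For $\tilde\theta_t=\epsilon e^{i\nu t}$ the equation is $\dot y=\epsilon\cos(y-\nu t)$. Expanding in $\epsilon$ and averaging over the initial point, the mean displacement is $\epsilon^2\int_0^T\frac{1-\cos\nu t}{2\nu}dt+O(\epsilon^3)$. For $\nu=-2\pi/T$ the cost exceeds that of the zero control by $\epsilon^2\big(\frac{\lambda T}2-\frac{T^2}{4\pi}\big)+O(\epsilon^3)$, which is negative for small $\epsilon$.
\end{proof}

{\bf Hypothesis (B)} cannot simply be dropped either. It suffices to add to the first example a second coordinate, on which only $\sigma$ acts.

For the sharpness of the rates, take $d=2$, $\sigma=e_1$, $g_1=\cos(y_1)e_2$, $g_2=\sin(y_1)e_2$, $L=0$ and $U(\mu)=\int y_2\,d\mu$. Let $\Theta$ be the disc of radius $1/\lambda$, and let $\mu$ give mass $\frac12$ to each of $(0,0)$ and $(\pi,0)$. With $c_N=\int\cos y_1\,d\mu^N$, pointwise minimization gives $\theta^\mu=0$ and $\theta^{\mu^N}_t=-\lambda^{-1}c_N(\cos W_t,\sin W_t)$. Since $\mathbf Ec_N=0$ and $\mathbf Ec_N^2=1/N$,
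\[
\mathbf E\|\theta^{\mu^N}-\theta^\mu\|^2=\frac T{\lambda^2N},\qquad
\mathbf EJ(0,\mu,\theta^{\mu^N})-V(0,\mu)=V(0,\mu)-\mathbf EV(0,\mu^N)=\frac T{2\lambda N}.
\]

\appendix
\section{Some technical results on the initialization}

Here probabilities refer to the pair $(W,\eta)$. Let $\gamma(t,h)$ be the smallest eigenvalue of $\Gamma(t,h)$. It is a function of the increments of $\eta$ on $[t,t+h]$, and by scaling its law does not depend on $(t,h)$. The following estimate is due to Kusuoka and Stroock \cite{KS}; we include a short proof.

\begin{lemma}\label{smallball}
For every $k$ there is $C_k$ such that $\mathbb P(\gamma(0,1)\le z)\le C_kz^k$ for all $z>0$.
\end{lemma}

\begin{proof}
Suppose that $\sum_Ia_I\eta^I_{0,u}=0$ on $[0,1]$. At $u=0$ we get $a_\emptyset=0$. Taking the quadratic covariation with $\eta^j$ along dyadic partitions gives $\sum_Ia_{Ij}\eta^I_{0,u}=0$. This holds outside a null set that does not depend on $a$. By induction $a=0$, so $\det\Gamma(0,1)>0$ almost surely.

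The determinant lies in a finite sum of Wiener chaoses, and the trace has all moments. The Carbery--Wright inequality \cite{CW} states that $\mathbb P(|F|\le z\|F\|_{L^2})\le Cnz^{1/n}$ for Gaussian polynomials $F$ of degree $n$. It gives $\mathbb P(\gamma(0,1)\le z)\le Cz^c$ for some $c>0$.

Now let $t_j=j/n$. By Chen's identity, for $u\ge t_j$ we have $(\eta^I_{0,u})_I=A_j(\eta^I_{t_j,u})_I$. The matrix $A_j$ is unipotent and triangular, and its entries are iterated integrals on $[0,t_j]$. Hence $\|A_j^{-1}\|$ has all moments, and $\gamma(0,1)\ge c_n\|A_j^{-1}\|^{-2}\gamma(t_j,1/n)$ for each $j<n$. The variables $\gamma(t_j,1/n)$ are independent, so
\[
\mathbb P(\gamma(0,1)\le z)\le\mathbb P\Big(\max_j\|A_j^{-1}\|^2>c_nz^{-1/2}\Big)+(Cz^{c/2})^n .
\]
It remains to take $n\ge2k/c$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{eta}]
It suffices to treat countably many $T$, $\varepsilon$ and $b$.

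(1) The H\"older norms of exponent less than $\frac12$ of the Brownian rough path have all moments \cite[Chapter 13]{FV}. By the strong Markov property, the successive stopping times that define $\mathfrak n$ have i.i.d.\ positive increments $\tau_i$. Thus $\mathbb P(\mathfrak n>k)\le e^{aT}(\E e^{-a\tau_1})^k$ for every $a>0$, and $\mathfrak n$ has all exponential moments. Fubini's theorem gives the statement, and (F4), for almost every fixed $\eta$.

(2) The maps $(s,t)\mapsto\eta^I_{s,t}$ are locally $\frac13$-H\"older. Hence, for $t,t'\le T$ and $h,h'\in[2^{-n-1},2^{-n}]$,
\[
|\Gamma(t,h)-\Gamma(t',h')|\le C(\eta,T)\,2^{5n}\big(|t-t'|+|h-h'|\big)^{1/3}.
\]
Take a grid of mesh $2^{-20n}$ in these variables. By Lemma \ref{smallball} and the Borel--Cantelli lemma, $\gamma\ge2\cdot2^{-\varepsilon n}$ at all its points, for $n$ large. The error between grid points is $O(2^{-5n/3})$.

(3) Choose $\gamma>0$ such that $\pi_0=\mathbb P(\gamma(0,1)<\gamma)$ satisfies $2b^2\sqrt{\pi_0}\le\frac12$. For a given $t$ the $n$ intervals have disjoint interiors. So more than half of them fail with probability at most $2^n\pi_0^{n/2}$. There are at most $(T+1)b^{2n}$ values of $t$, and the Borel--Cantelli lemma concludes the proof.
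\end{proof}

\end{document}
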